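# Nested Tensor-Train Cross Approximation Can Be Exponentially Suboptimal for Every Choice of Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross approximation builds a tensor train (TT) from a few fibers of a tensor. The usual algorithms select nested index sets. The error bounds that avoid exponential growth in the order $N$ either use sets that need not be nested or depend on the conditioning of the selected sets. We show that this limitation is real. We construct tensors within $\delta$ of TT rank $r$ for which one non-nested cross has element-wise error at most $2\delta$, while every nested cross has error at least $r^{(1/2-o(1))N}\delta$. The exponent is within a factor of two of the known upper bound. An exponential gap persists for binary modes and in every entrywise $\ell_q$ norm with $q>2$. For noisy measurements, we prove a gap of $r^{\Omega(N)}$ in the Frobenius norm. The lower bounds hold for all pivoting rules and all thresholding parameters, and they allow moderate oversampling.

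## 1 Introduction

The TT format [2] stores a tensor of order $N$ with a number of parameters linear in $N$. Cross approximation [3] computes such a representation from few entries, which is valuable when each entry is expensive, as in quantum state tomography [9]. The entries are specified by a set of rows and a set of columns of each unfolding. In the original procedure and its successors [3, 4, 6] these sets are *nested*: every selected row of one unfolding extends a selected row of the preceding one. Nesting keeps the search for pivots small.

The existing theory treats nested and general sets differently. Savostyanov [4] and Osinsky [5] proved element-wise bounds that do not grow exponentially with $N$, using sets that need not be nested. Qin et al. [1] proved Frobenius norm bounds of this type for exact and noisy measurements, in terms of conditioning parameters of the selected sets. Such bounds are now quoted as guarantees for the practical algorithms [8]. For nested sets, however, the unconditional bounds known to us are exponential in $N$; see [4, Theorem 2] and the recent [7, Theorem D.3].

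Qin et al. note that their existence theorem may fail for nested sampling, and they pose the design of optimal selection strategies as a further problem. All the results above are upper bounds, so a better pivoting rule could still remove the exponential factor. This leads to the following question.

> **Question:** Can nested index sets always be chosen so that the cross approximation is within a polynomial factor of the best cross approximation of the same size?

The answer is no. With exact measurements, we prove an exponential gap in the element-wise norm and in $\ell_q$ for all $q>2$, even when the pivots are chosen with full knowledge of the tensor. With noisy measurements, we prove an exponential gap in the Frobenius norm. In both examples, the accurate cross violates left nesting at only one place. We do not settle the case $q=2$ with exact measurements and fully informed pivots.

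Section 2 recalls the matrix case. Section 3 gives the construction and the lower bounds, and Section 4 concludes. The main proofs are in the appendices.

**Notation.** Multi-indices are written as words, and $i^k$ is the letter $i$ repeated $k$ times. The $k$-th unfolding $T^{\langle k\rangle}$ of a tensor $\mathcal T$ has rows indexed by prefixes of length $k$ and columns indexed by the remaining suffixes. We call this splitting *bond* $k$. Its rank is the $k$-th TT rank. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The identity matrix is $\mathrm{Id}$, and $[p]=\{1,\dots,p\}$.

## 2 Cross Approximation for Matrices

If a matrix $M$ has rank $r$ and $M(I,J)$ is a nonsingular $r\times r$ submatrix, then

$$M=M(:,J)\,M(I,J)^{-1}M(I,:). \tag{1}$$

For a general matrix, suitable sets make the right-hand side optimal among rank-$r$ matrices up to a factor $(r+1)^2$ in the element-wise norm [10], or $r+1$ in the Frobenius norm [11]. A matrix has only one bond, so nesting imposes no constraint.

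Our lower bounds use the following elementary fact.

**Lemma 1.** *Suppose $M$ has a nonsingular $r\times r$ submatrix $U$, and $\operatorname{rank}\widehat M<r$. Then*

$$\|M-\widehat M\|_F\ge \frac1{\|U^{-1}\|},\qquad \|M-\widehat M\|_{\max}\ge\frac1{r\|U^{-1}\|}.$$

*Proof.* The corresponding submatrix $\widehat U$ of $\widehat M$ is singular. Hence $1/\|U^{-1}\|\le\|U-\widehat U\|\le\|U-\widehat U\|_F\le r\|U-\widehat U\|_{\max}$. ∎

## 3 Nested Cross Approximation for Tensor Train Decomposition

### 3.1 Nested Interpolation Sets

For each bond $k$, choose a set $I^{\le k}$ of prefixes and a set $I^{>k}$ of suffixes. The sets $I^{\le0}$ and $I^{>N}$ consist of the empty word. Let $\widetilde{\mathcal T}=\mathcal T+\mathcal E$, where $\mathcal E$ is the measurement error. A *cross approximation* of $\mathcal T$ is any tensor

$$\widehat{\mathcal T}(i_1,\dots,i_N)=X_1(i_1)B_1X_2(i_2)\cdots B_{N-1}X_N(i_N),\qquad X_k(i)=\widetilde{\mathcal T}(I^{\le k-1},i,I^{>k}), \tag{2}$$

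where the $B_k$ are arbitrary matrices of matching sizes. It is *standard* if $B_k=\widetilde{\mathcal T}(I^{\le k},I^{>k})^{-1}$ for all $k$. Formula (2) includes the truncated pseudoinverses of [1] with any thresholds. It also includes middle matrices optimized using the whole tensor.

The sets are *left-nested* if deleting the last letter of any word in $I^{\le k}$ gives a word in $I^{\le k-1}$. Right nesting is defined symmetrically. With exact measurements, Savostyanov [4, Theorem 2] showed that sequential maximal-volume selection gives one-sided nested sets whose standard cross satisfies

$$\|\mathcal T-\widehat{\mathcal T}\|_{\max}\le \frac{r^{N-1}-1}{r-1}(r+1)^2\,\|\mathcal T-\mathcal X\|_{\max} \tag{3}$$

for every $\mathcal X$ with the prescribed TT ranks, the largest of which is $r$.

The next lemma collects the properties of (2) that we need. For a fixed mode, $T_{[t]}$ denotes the slice in which that index equals $t$. We regard it as a matrix whose rows are the preceding indices and whose columns are the following ones.

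**Lemma 2.**

*(a) $\operatorname{rank}\widehat T^{\langle k\rangle}\le\operatorname{rank}\widetilde T^{\langle k\rangle}(I^{\le k},:)$.*

*(b) The slices in mode $k$ have the form $\widehat T_{[t]}=\widehat L\,X_k(t)\,\widehat M$, with $\widehat L$ and $\widehat M$ independent of $t$.*

*(c) Let $\mathcal E=0$. Suppose each $V_k=\mathcal T(I^{\le k},I^{>k})$ is square and nonsingular, with size equal to the $k$-th TT rank. Put $C_k=T^{\langle k\rangle}(:,I^{>k})$ and $R_k=T^{\langle k\rangle}(I^{\le k},:)$. Then*

$$X_1V_1^{-1}\cdots V_{k-1}^{-1}X_k=C_k,\qquad X_{k+1}V_{k+1}^{-1}\cdots V_{N-1}^{-1}X_N=R_k.$$

*In particular, the standard cross is exact.*

*Proof.* The columns of each $X_{k+1}(i)$ are columns of $\widetilde T^{\langle k\rangle}(I^{\le k},:)$, which gives (a). Part (b) is immediate from (2). For (c), apply (1) to $T^{\langle k\rangle}$ to get $C_{k+1}(xi,:)=C_k(x,:)V_k^{-1}X_{k+1}(i)$, and use induction. The second identity is symmetric. ∎

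### 3.2 A Tensor Train with a Bottleneck

Fix integers $n\ge7$ and $K\ge2$. Let $m$ be the power of two with $2nK<m\le4nK$, and set

$$p=m^2,\qquad r=p+1,\qquad s=Km.$$

Since $4n\le2^{n-2}$, these parameters satisfy

$$32\le m\le K^{n-1},\qquad \frac{r-1}{4n}\le s<\frac{p}{2n}. \tag{4}$$

Choose $\Omega\subset\mathbb F_m$ with $|\Omega|=K$. The $s$ points of $\Omega\times\mathbb F_m$ carry $p$ lines $\{(u,\alpha u+\beta):u\in\Omega\}$, one for each $(\alpha,\beta)\in\mathbb F_m^2$. Let $Z\in\{0,1\}^{p\times s}$ be their incidence matrix. Each line has $K$ points and two lines share at most one, so

$$ZZ^\top=K\,\mathrm{Id}+A, \tag{5}$$

where $A$ is a symmetric $0/1$ matrix with zero diagonal. It is the adjacency matrix of a net graph, a classical strongly regular graph [12].

Let $\Sigma=\{0\}\cup[p]$, and put $A_{0j}=0$. For $j\in[p]$, define a function $h_j$ on words over $\Sigma$. On one-letter words, $h_j(i)$ is $1$ if $i=j$ and $0$ otherwise. On longer words,

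$$h_j(xi)=\begin{cases}K\,h_j(x),& i=j,\\ A_{ij},& i\ne j.\end{cases} \tag{6}$$

Thus $h_j$ is multiplied by $K$ along a run of the letter $j$, and every other letter resets it to $0$ or $1$. For a word $x$ of length $k$, its values lie in $\{0,1,K,\dots,K^{k-1}\}$. We normalize by

$$w_0(x)=1,\qquad w_j(x)=K^{1-k}h_j(x)\in[0,1].$$

Let $W_k$ be the $r^k\times r$ matrix with entries $w_i(x)$, for $x\in\Sigma^k$ and $i\in\Sigma$. Define the row sets

$$P_k=\{i^k:i\in\Sigma\}\quad(k\ne2),\qquad P_2=\{0i:i\in\Sigma\},$$

and put $U_k=W_k(P_k,:)$. These sets are left-nested except between $k=2$ and $k=3$.

**Lemma 3.**

*(a) For each word $y$ and each $i\in\Sigma$, the function $x\mapsto w_i(xy)$ on $\Sigma^k$ lies in the column space of $W_k$. Moreover, $w_i(x\,i^l)=w_i(x)$.*

*(b) $\|U_k^{-1}\|\le3m$ for all $k$.*

*(c) $r^n\le\sum_{x\in\Sigma^{n+1}}h_j(x)^2\le r^{n+1}$ for all $j\in[p]$.*

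So every $W_k$ has a well-conditioned set of $r$ rows. The next lemma shows that nested sets cannot imitate this choice.

**Lemma 4 (bottleneck).** *Let $I^{\le1},\dots,I^{\le n+1}$ be left-nested. Suppose that $|I^{\le k}|\le r+s$ and $\operatorname{rank}W_k(I^{\le k},:)=r$ for all $k$. Then there is $j\in[p]$ such that*

$$h_j(x)=A_{x_{n+1},j}\in\{0,1\}\qquad\text{for all }x\in I^{\le n+1},$$

*although $h_j(j^{n+1})=K^n$.*

The reason is that $h_j$ can become large only by passing through the value $K$. At that moment the vector $(h_1,\dots,h_p)$ is a row of the low-rank matrix (5). A set of full rank has room for few such rows, so only a few of the $p$ functions can pass at each bond. To our knowledge, this mechanism is new. Both lemmas are proved in Appendix A.

### 3.3 Lower Bound with Exact Measurements

For $x\in\Sigma^{n+1}$, put $f_0(x)=0$ and $f_j(x)=A_{x_{n+1},j}$. Define a tensor of order $N=n+3$, indexed by $\Sigma^{n+1}\times\{0,1\}\times\Sigma$, by

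$$\mathcal T(x,0,i)=w_i(x),\qquad \mathcal T(x,1,i)=\delta f_i(x). \tag{7}$$

Let $\mathcal T_\star$ be the tensor obtained for $\delta=0$.

**Theorem 1.** *Let $0<\delta\le K^{-n}$. The entries of $\mathcal T$ lie in $[0,1]$, all TT ranks of $\mathcal T_\star$ equal $r$, and $\|\mathcal T-\mathcal T_\star\|_{\max}=\delta$. With exact measurements:*

*(i) Some standard cross with $r$ rows and $r$ columns at every bond satisfies $\|\mathcal T-\widehat{\mathcal T}\|_{\max}\le2\delta$.*

*(ii) Every cross approximation whose sets are left-nested and have $|I^{\le k}|\le r+s$ satisfies*

$$\|\mathcal T-\widehat{\mathcal T}\|_{\max}\ \ge\ \frac{K^{n}}{6r^{3/2}}\,\delta .$$

The proof is in Appendix B. Part (ii) places no restriction on the column sets or the middle matrices. The failure is not caused by small singular values, since every unfolding contains an $r\times r$ submatrix whose inverse has norm at most $3\sqrt r$.

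Taking $K=2$ gives a gap of $2^{N-3}/(12r^{3/2})$ with $r\le65N^2$. Larger $K$ gives the following rates.

**Corollary 1.** *Fix $q\in(2,\infty]$ and $\eta>0$. For infinitely many $N$, there are a tensor of order $N$ and ranks $r_k$, polynomial in $N$, with the following property. Every left-nested cross with at most $r_k$ rows at bond $k$ has entrywise $\ell_q$ error at least $\Lambda$ times that of some standard cross of ranks $r_k$. One can take either*

*(a) $\Lambda=r^{(1/2-1/q-\eta)N}$, with all ranks equal to $r$; or*

*(b) $\Lambda=2^{(1/2-1/q-\eta)N}$, with all mode sizes equal to $2$.*

For $q=\infty$, part (a) shows that the factor $r^{N+O(1)}$ in (3) cannot be reduced to $r^{cN}$ for any $c<1/2$, whichever nested sets are used. Thus the worst-case constant of the best nested cross is $r^{\Theta(N)}$ in this regime.

Sweeping algorithms also produce sets that are left-nested up to some bond and right-nested beyond it. This freedom does not help.

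**Corollary 2.** *There is a tensor of order $2(n+3)$, at element-wise distance at most $\delta$ from a tensor with TT ranks at most $r$, for which the bound of Theorem 1(ii) holds for every cross of this mixed type with at most $r+s$ rows and columns at each bond.*

By (4), the theorem permits oversampling by the factor $1+\frac{1}{4n}\cdot\frac{r-1}{r}$. Some restriction on size is necessary. Adding the words $ii$ to $P_2$, and ignoring them in $B_2$, turns the cross in part (i) into a left-nested one with fewer than $2r$ rows.

### 3.4 Lower Bound with Noisy Measurements

We now turn to the setting of [1, Theorem 4]. The sets are fixed, the measured entries contain an error $\mathcal E$, and both the noise and the reconstruction error are measured in the Frobenius norm. As in the experiments of [1], we divide the reconstruction error by the norm of the tensor.

**Theorem 2.** *There are a tensor $\mathcal G$ of order $N=3n+2$ and a number $\delta_0>0$ with the following properties. The entries of $\mathcal G$ lie in $[0,1]$, its mode sizes are at most $r+2$, and its TT ranks are at most $r$.*

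*(i) There are sets, with sizes equal to the TT ranks, whose standard cross satisfies*

$$\frac{\|\mathcal G-\widehat{\mathcal G}\|_F}{\|\mathcal G\|_F}\le26\,N r^{5/2}\,\|\mathcal E\|_F\qquad\text{whenever }\|\mathcal E\|_F\le\delta_0 .$$

*(ii) Take any left-nested sets with $|I^{\le k}|,|I^{>k}|\le r+s$, and any $0<\delta\le\delta_0$. There is an error $\mathcal E$, supported on the measured entries and with $\|\mathcal E\|_F\le\delta$, such that every choice of middle matrices gives*

$$\frac{\|\mathcal G-\widehat{\mathcal G}\|_F}{\|\mathcal G\|_F}\ge\frac{K^n}{4r^{3/2}}\,\delta .$$

The proof is in Appendix C. The ratio of the two amplification factors is at least $K^n/(104Nr^4)$. For $K$ a sufficiently large fixed power of $n$, and $n$ large, this exceeds $r^{(1/6-\eta)N}$. Hence no nested selection strategy is within a polynomial factor of the optimal strategy sought in [1].

The theorem compares sensitivities to small noise, and $\delta_0$ is exponentially small. It does not contradict the upper bounds of [1], whose conditioning parameters are exponentially large for $\mathcal G$.

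The gap does not depend on choosing the noise adversarially. For a standard cross with the ranks of $\mathcal G$, the reconstruction is a smooth function of at most $2N(r+2)r^2$ measured entries. Theorem 2 bounds the operator norm of its derivative. Under independent noise of variance $\sigma^2$, the first-order root mean square error is $\sigma$ times the Frobenius norm of this derivative. That norm lies between the operator norm and $\sqrt{2N(r+2)r^2}$ times it, so the gap remains exponential.

## 4 Conclusion and Outlook

Nesting can cost an exponential factor in TT cross approximation, however the pivots and thresholds are chosen. This happens for the element-wise error with exact measurements and for the Frobenius error with noisy measurements. To avoid it in the worst case, a method of the form (2) must give up nesting or oversample beyond the range covered here.

We leave three questions.

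1. Our construction gives no gap at $q=2$ when the pivots may depend on the entire perturbed tensor. The obstruction is that $K^2<r$, so the many words with $h_j=1$ carry most of the Euclidean norm of $h_j$.
2. For $q=\infty$, the exact coefficient of $N\log r$ in the exponent lies between $1/2$ and $1$ and is not determined here.
3. Our ranks grow at least quadratically with the length of the bottleneck. We do not know whether a superpolynomial gap occurs at fixed rank.

## Appendix A. Properties of the Construction

Write $h=(h_1,\dots,h_p)$. For $i\in[p]$, let $a_i$ be row $i$ of $A$ and let $e_i$ be the $i$-th unit row vector. By (6),

$$h(xi)=a_i+K h_i(x)\,e_i\quad(i\in[p]),\qquad h(x0)=0. \tag{8}$$

Every point lies on $m$ lines, so each row of $A$ contains $K(m-1)$ ones. Two distinct points lie on one common line if their first coordinates differ, and on none otherwise. Therefore

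$$Z^\top Z=m\,\mathrm{Id}+(\mathbf 1\mathbf 1^\top-\mathrm{Id})_{K\times K}\otimes(\mathbf 1\mathbf 1^\top)_{m\times m},$$

whose eigenvalues are $Km$, $m$ and $0$. By (5), the eigenvalues of $A$ belong to

$$\{K(m-1),\ m-K,\ -K\}. \tag{9}$$

**Proof of Lemma 3.** (a) Let $x$ have length $k$ and let $j\in[p]$. Then $w_j(xj)=w_j(x)$, and $w_j(xi)=K^{-k}A_{ij}w_0(x)$ for $i\ne j$. Also $w_0\equiv1$. Iterating proves both claims.

(b) By (8), $h(i^k)=a_i+K^{k-1}e_i$ for $k\ge2$, and $h(0i)=a_i$. Hence

$$U_k=\begin{pmatrix}1&0\\ \mathbf 1&S_k\end{pmatrix},\qquad S_1=\mathrm{Id},\quad S_2=A/K,\quad S_k=\mathrm{Id}+K^{1-k}A\quad(k\ge3).$$

By (9), $\|S_k^{-1}\|\le2$. Since

$$U_k^{-1}=\begin{pmatrix}1&0\\0&S_k^{-1}\end{pmatrix}\begin{pmatrix}1&0\\-\mathbf 1&\mathrm{Id}\end{pmatrix}$$

and $\|\mathbf 1\|=m$, we obtain $\|U_k^{-1}\|\le2(1+m)\le3m$.

(c) The sums $H_k=\sum_{x\in\Sigma^k}h_j(x)^2$ satisfy $H_1=1$ and $H_{k+1}=K^2H_k+K(m-1)r^k$. This gives $H_{n+1}\ge r^n$. Since $K^2+K(m-1)\le r$, induction gives $H_k\le r^k$. ∎

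**Proof of Lemma 4.** Call a word $x$ *$j$-critical* if $h_j(x)=K$. Such a word has length $k\ge2$ and ends in $j$, so it is critical for only one $j$. By (8) and (5),

$$h(x)=a_j+Ke_j=Z(j,:)Z^\top.$$

Also $w_0(x)=1=Z(j,:)\mathbf 1/K$. Therefore

$$W_k(x,:)=Z(j,:)\,\big[\,\mathbf 1/K,\ \ K^{1-k}Z^\top\,\big].$$

The bracketed matrix has $s$ rows and does not depend on $j$. So the rows of $W_k$ at all critical words span a space of dimension at most $s$.

If $I^{\le k}$ contains $\nu$ critical words, then

$$r=\operatorname{rank}W_k(I^{\le k},:)\le s+(r+s-\nu),$$

and hence $\nu\le2s$. The sets $I^{\le2},\dots,I^{\le n+1}$ therefore contain at most $2ns<p$ critical words in total. Choose $j$ for which they contain no $j$-critical word.

If $h_j(x)=K^t$ with $t\ge2$, then $x$ ends in $j$, and deleting this letter leaves a word with value $K^{t-1}$. So every word with $h_j>1$ has a $j$-critical prefix, possibly the word itself. By nesting, no such word belongs to $I^{\le n+1}$.

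Now let $x\in I^{\le n+1}$. If $x$ does not end in $j$, then $h_j(x)=A_{x_{n+1},j}$ by definition. If it does, then $h_j(x)$ is a multiple of $K$ that is at most $1$, so $h_j(x)=0=A_{jj}$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Overview of the Analysis

Put $W=W_{n+1}$, and let $F$ be the matrix with entries $f_i(x)$. The two slices of $\mathcal T$ in mode $n+2$ are

$$T_{[0]}=W,\qquad T_{[1]}=\delta F.$$

If a nested family loses rank at some bond, Lemma 1 already forces a large error. Otherwise, Lemma 4 gives a column in which the two slices are proportional on all selected rows. The cross approximation inherits the resulting rank deficiency, while the true tensor does not have it.

### B.2 Main Proofs

For $k\le n+1$, let

$$J_k=\{(i^{\,n+1-k},0,i):i\in\Sigma\}.$$

By Lemma 3(a), the columns $J_k$ of both $T^{\langle k\rangle}$ and $T_\star^{\langle k\rangle}$ form the matrix $W_k$. They span all columns of $T_\star^{\langle k\rangle}$. Both unfoldings thus contain $U_k$, and $T_\star^{\langle k\rangle}$ has rank $r$. At bond $n+2$, the nonzero rows of the unfolding of $\mathcal T_\star$ form $W$, so its rank is also $r$. The claims about the entries follow from (7).

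**Part (i).** Take $I^{\le k}=P_k$ and $I^{>k}=J_k$ for $k\le n+1$. Take $I^{\le n+2}=P_{n+1}\times\{0\}$ and $I^{>n+2}=\Sigma$.

All intersection matrices, and all $X_k$ with $k\ne n+2$, agree with those of $\mathcal T_\star$. Lemma 2(c) for $\mathcal T_\star$ gives

$$\widehat T_{[c]}=W\,U_{n+1}^{-1}\,T_{[c]}(P_{n+1},:),\qquad c=0,1. \tag{10}$$

The slice $c=0$ is reproduced exactly. Since $F(P_{n+1},:)=\operatorname{diag}(0,A)$, the other slice is

$$\widehat{\mathcal T}(x,1,:)=\delta\,\big(0,\ h(x)(A+K^n\mathrm{Id})^{-1}A\big).$$

This is exact if $x$ ends in $0$. If $x$ ends in $i\in[p]$, then $h(x)=e_i(A+\theta\,\mathrm{Id})$ with $0\le\theta\le K^n$. The nonzero part of the error row is then

$$\delta\,(K^n-\theta)\,e_i(A+K^n\mathrm{Id})^{-1}A=\delta\,(1-\theta K^{-n})\,e_i\big[A-A(A+K^n\mathrm{Id})^{-1}A\big].$$

Each row of $A$ has squared norm $K(m-1)$. By (9) and (4), every entry of the bracketed matrix has absolute value at most

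$$1+\frac{K(m-1)}{K^n-K}\le2.$$

This proves (i).

**Part (ii).** Let $E=\|\mathcal T-\widehat{\mathcal T}\|_{\max}$ and $\lambda=K^n\delta\in(0,1]$. Since $m\le\sqrt r$, it suffices to show that $E\ge\lambda/(6mr)$. Write $I=I^{\le n+1}$ and $J=I^{>n+2}$.

*Case 1: $\operatorname{rank}W_k(I^{\le k},:)<r$ for some $k\le n$.* The function $f_i$ depends only on $x_{n+1}$, which belongs to the suffix at bond $k$. The columns of $T^{\langle k\rangle}$ with $c=1$ are therefore constant. Thus all columns of $T^{\langle k\rangle}$ lie in the column space of $W_k$. Lemma 2(a) gives $\operatorname{rank}\widehat T^{\langle k\rangle}<r$. Applying Lemma 1 to $U_k$ gives $E\ge1/(3mr)$.

*Case 2: $\operatorname{rank}W(I,:)<r$.* By Lemma 2(b), $\widehat T_{[0]}=\widehat L\,W(I,J)\,\widehat M$ has rank less than $r$. Applying Lemma 1 to $U_{n+1}$ again gives $E\ge1/(3mr)$.

*Case 3: all these ranks equal $r$.* Take $j$ from Lemma 4, and consider

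$$Q=\lambda T_{[0]}-T_{[1]}=\delta\,(K^nW-F).$$

Column $j$ of $Q$ is $\delta(h_j-f_j)$, which vanishes on $I$. Since $Q$ has $r$ columns, $\operatorname{rank}Q(I,:)<r$. By Lemma 2(b),

$$\widehat Q:=\lambda\widehat T_{[0]}-\widehat T_{[1]}=\widehat L\,Q(I,J)\,\widehat M$$

also has rank less than $r$. On the other hand, $h(i^{n+1})-a_i=K^ne_i$, so $Q(P_{n+1},:)=\lambda U_1$. Lemma 1 now yields

$$2E\ \ge\ \|Q-\widehat Q\|_{\max}\ \ge\ \frac{\lambda}{3mr}.$$

This completes the proof. ∎

### B.3 Proofs of the Corollaries

**Corollary 1(a).** The error in part (i) is supported on at most $r^{n+2}$ entries, and every $\ell_q$ norm dominates the element-wise norm. The ratio of the $\ell_q$ errors is therefore at least

$$\frac{K^n}{12\,r^{3/2+(n+2)/q}}.$$

Take $K=n^C$ for a fixed integer $C$. Then $\log r=(2C+2)\log n+O(1)$. The logarithm of the ratio, divided by $N\log r$, tends to $C/(2C+2)-1/q$. A sufficiently large $C$ proves the claim.

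**Corollary 1(b).** Put $\ell=\log_2(2p)$ and fix a surjection $\{0,1\}^\ell\to\Sigma$. Use it to replace every $\Sigma$-valued mode of $\mathcal T$ and $\mathcal T_\star$ by a block of $\ell$ binary modes. The new order is $N'=(n+2)\ell+1$. The TT ranks $r_k$ of the new $\mathcal T_\star$ equal $r$ at block boundaries and are at most $2pr$ elsewhere.

Given left-nested sets for the binary tensor, take the sets at the first $n+1$ block boundaries and map them to words over $\Sigma$. The images are left-nested and have at most $r$ elements. The proof of part (ii) uses only these sets, Lemma 2(a) at block boundaries, and Lemma 2(b) at the bit $c$. It therefore gives the same lower bound.

For the upper bound, use preimages of the sets from part (i) at block boundaries. At the other bonds, use any nonsingular $r_k\times r_k$ submatrix of the unfolding of $\mathcal T_\star$. Such a submatrix involves only entries with $c=0$, because the rows or columns with $c=1$ vanish. Hence (10) still holds after applying the surjection, and the element-wise error is at most $2\delta$.

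The ratio of the $\ell_q$ errors is thus at least $K^n/(12r^{3/2}2^{N'/q})$. For $K=n^C$, its binary logarithm divided by $N'$ tends to $C/(2C+2)-1/q$. ∎

**Corollary 2.** Use $\mathcal T\otimes\mathcal T^{\mathrm{rev}}$, where $\mathcal T^{\mathrm{rev}}$ has its modes in reverse order. It differs from $\mathcal T_\star\otimes\mathcal T_\star^{\mathrm{rev}}$ by at most $\delta$ in each entry.

For sets of mixed type, either the first $n+1$ row sets are left-nested or the last $n+1$ column sets are right-nested. By symmetry, assume the former. In the first $n+1$ unfoldings and in the slices of mode $n+2$, each column is a multiple of the corresponding column for $\mathcal T$. Every original column also occurs, because $\mathcal T^{\mathrm{rev}}$ has an entry equal to $1$. All ranks and submatrices used in Cases 1–3 are therefore unchanged. ∎

## Appendix C. Proof of Theorem 2

Let $Y=\{0,\dots,K^2-1\}^n$. Let $b$ be the all-ones vector on $Y$, and let $\chi$ be the indicator of $0^n$. Thus $\|b\|=K^n$ and $\|\chi\|=1$.

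The indices of $\mathcal G$ are $(x,y,t,z)$, with $x\in\Sigma^{n+1}$, $y,z\in Y$, and $t\in\Sigma\cup\{\circ,*\}$. Its slices in the mode $t$, which is mode $2n+2$, are

$$G_{[j]}=(w_j\otimes b)\chi^\top\quad(j\in[p]),\qquad G_{[0]}=(w_0\otimes\chi)\chi^\top,$$

$$G_{[\circ]}=(w_0\otimes\chi)b^\top,\qquad G_{[*]}=0.$$

Put $D=r^{n+1}$ and $\Gamma=\sqrt D\,K^n$. By Lemma 3(c), and since $r\le K^{2n}$,

$$\frac Dr\le\|G_{[j]}\|_F^2\le D,\qquad \|G_{[0]}\|_F^2=D,\qquad \|G_{[\circ]}\|_F=\Gamma,\qquad \Gamma\le\|\mathcal G\|_F\le\sqrt2\,\Gamma. \tag{11}$$

**Part (i).** We choose the sets as follows, with $i$ ranging over $\Sigma$.

| Bond $k$ | $I^{\le k}$ | $I^{>k}$ | $V_k$ |
|---|---|---|---|
| $1\le k\le n+1$ | $P_k$ | $\{(i^{\,n+1-k},0^n,i,0^n)\}$ | $U_k$ |
| $n+1+l$, for $1\le l\le n$ | $P_{n+1}\times\{0^l\}$ | $\{(0^{n-l},i,0^n)\}$ | $U_{n+1}$ |
| $2n+2+l$, for $0\le l<n$ | $\{(0^{2n+1},t,0^l):t=0,\circ\}$ | $\{0^{n-l},1^{n-l}\}$ | $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ |

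In the first range, the selected columns form $W_k$ and span all columns, by Lemma 3(a). In the second, every nonzero column equals a selected column. In the third, every row is a multiple of a selected row. So the sizes of the sets are the TT ranks, and Lemma 2(c) applies.

We now bound each selected column in norm by $\alpha_k$ and each selected row by $\beta_k$. In the three ranges we may take, respectively,

$$(\alpha_k^2,\beta_k^2)=\big(r^k,\ 2r^{\,n+2-k}K^{2n}\big),\qquad\big(D,\ 2rK^{2n}\big),\qquad\big(2rDK^{2l},\ K^{2(n-l)}\big).$$

For the rows, it suffices to count nonzero entries, since all entries lie in $[0,1]$ and each $x$ has at most $rK^{2n}+1$ nonzero entries $\mathcal G(x,\cdot)$. For the columns, the first range is again a count. In the second range, the squared norms are $D$ and $\|w_j\|^2K^{2l}\le D$. In the third, they are at most $pD+D+DK^{2l}$.

In every range $\alpha_k\beta_k=\sqrt{2r}\,\Gamma$, and $\alpha_k$ is nondecreasing in $k$. With $\alpha_0=\beta_N=1$, we also have $\alpha_{k-1}\beta_k\le\sqrt{2r}\,\Gamma$ for $1\le k\le N$.

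Put $L_k=C_kV_k^{-1}$, $M_k=V_k^{-1}R_k$, and $L_0=M_N=1$. There are at most $r$ selected rows and columns, and $\|V_k^{-1}\|\le3\sqrt r$. Hence

$$\|L_k\|\le3r\alpha_k,\qquad\|M_k\|\le3r\beta_k.$$

The standard cross is smooth near $\mathcal E=0$. The product rule and Lemma 2(c) give, with each term reshaped as a tensor,

$$\widehat{\mathcal G}-\mathcal G=\sum_{k=1}^{N}L_{k-1}\,\mathcal E(I^{\le k-1},:,I^{>k})\,M_k-\sum_{k=1}^{N-1}L_k\,\mathcal E(I^{\le k},I^{>k})\,M_k+O(\|\mathcal E\|_F^2).$$

Each of the $2N-1$ linear terms has Frobenius norm at most $9\sqrt2\,r^{5/2}\Gamma\|\mathcal E\|_F$. Since $18\sqrt2<26$ and $\Gamma\le\|\mathcal G\|_F$, part (i) holds for sufficiently small $\delta_0$.

**Part (ii).** Decrease $\delta_0$ if necessary so that

$$\frac{K^n}{4r^{3/2}}\,\delta_0\,\|\mathcal G\|_F\le\frac1{3m}.$$

Write $E=\|\mathcal G-\widehat{\mathcal G}\|_F$. The claimed bound then holds whenever $E\ge1/(3m)$.

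Suppose first that $\operatorname{rank}W_k(I^{\le k},:)<r$ for some $k\le n+1$. Take $\mathcal E=0$. The columns of $G^{\langle k\rangle}$ lie in the column space of $W_k$, and $G^{\langle k\rangle}$ contains $U_k$. Lemmas 2(a) and 1 give $E\ge1/(3m)$.

Otherwise, take $j$ from Lemma 4. Put

$$I=I^{\le2n+1},\qquad J=I^{>2n+2},\qquad g=h_j\otimes b,\qquad u=w_0\otimes\chi.$$

By nesting, every word of $I$ has its first $n+1$ letters in $I^{\le n+1}$. So $g$ takes only the values $0$ and $1$ on $I$. Let $\mu=\delta/(2r)$, and define

$$\mathcal E(\xi,*,z)=\mu\,g(\xi)\qquad(\xi\in I,\ z\in J),$$

with $\mathcal E=0$ elsewhere. These entries are measured, and $\|\mathcal E\|_F\le\mu\sqrt{|I||J|}\le\delta$.

Apply Lemma 2(b) in the mode $t$. The matrices $\widehat L$ and $\widehat M$ may depend on the noise and on the middle matrices in any way. Set

$$\hat g=\widehat L\,g(I),\qquad \hat u=\widehat L\,u(I),\qquad \hat b=\widehat M^\top b(J),\qquad \hat\chi=\widehat M^\top\chi(J).$$

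Then

$$\widehat G_{[j]}=K^{-n}\hat g\hat\chi^\top,\qquad \widehat G_{[0]}=\hat u\hat\chi^\top,\qquad \widehat G_{[\circ]}=\hat u\hat b^\top,\qquad \widehat G_{[*]}=\mu\,\hat g\hat b^\top.$$

Taking norms of these rank-one matrices gives the identity

$$\|\widehat G_{[*]}\|_F\,\|\widehat G_{[0]}\|_F=\mu K^n\,\|\widehat G_{[j]}\|_F\,\|\widehat G_{[\circ]}\|_F. \tag{12}$$

We may assume $E<1/(3m)<1/10$. By (11), the slices $G_{[j]}$, $G_{[0]}$ and $G_{[\circ]}$ have norm at least $1$. The norms of their approximations are therefore within ten percent of the true norms. Since $G_{[*]}=0$, equations (11) and (12) yield

$$E\ \ge\ \|\widehat G_{[*]}\|_F\ \ge\ \frac{0.9^2}{1.1}\,\mu K^n\frac{\Gamma}{\sqrt r}\ \ge\ \frac{0.81}{2.2\sqrt2}\cdot\frac{K^n\delta}{r^{3/2}}\,\|\mathcal G\|_F\ \ge\ \frac{K^n\delta}{4r^{3/2}}\,\|\mathcal G\|_F .$$

This proves (ii). ∎
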